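\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RS}{\underline{R}_{\mathrm{SM}}}
\newcommand{\RL}{\underline{R}_{\mathrm{LDSM}}}
\newcommand{\RD}{\underline{R}_{\mathrm{DM}}}

\title{A Short Entropy Proof of the Probabilistic Lower Bounds for Separable Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A $d$-separable matrix ($d$-SM) describes a non-adaptive group testing scheme that always identifies $d$ defective elements among $n$. For fixed $d\ge3$, Goshkoder, Polyanskii and Vorobyev obtained an explicit lower bound on the rate of such matrices. They write the probability that two sets of random constant-weight columns have equal Boolean sums as a four-fold sum, and evaluate it with a large-deviation theorem from earlier work. We prove the same bound, for every fixed $d\ge2$, without either step. We pick one configuration with equal sums uniformly at random and bound the entropy of a single row by the chain rule and Gibbs' inequality. We also recover their bounds for list-decoding separable matrices (LDSM) with list size $n^{1/d}$ and for the case of at most $d$ defectives. The rates themselves are unchanged.
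\end{abstract}

\section{Introduction}\label{sec:intro}

Group testing goes back to Dorfman~\cite{dorfman}. A few out of $n$ elements are \textit{defective}, and a \textit{test} tells us whether a chosen subset contains one of them. The question is how many tests are needed to find them all.

An \textit{adaptive} scheme may choose each test after seeing the previous answers, whereas a \textit{non-adaptive} one fixes all tests beforehand. The \textit{probabilistic} model tolerates a small chance of error, and the \textit{combinatorial} model tolerates none. This paper concerns non-adaptive combinatorial group testing (GT) with a fixed number $d$ of defectives and $n\to\infty$. Other settings are surveyed in~\cite{duhwang,ajs,lectures}.

\subsection{Related works}

Kautz and Singleton~\cite{ks} introduced the two basic families of test matrices. In a \textit{separable matrix} (SM), the test results determine the defective set. In a \textit{disjunctive matrix} (DM), this set can be found by discarding every element that occurs in a negative test. Vorobyev~\cite{vorobyev} studied separable matrices in which at most $n^{1/d}$ elements survive the discarding, so that decoding takes time linear in the size of the matrix. Fan et al.~\cite{fan} allowed any list size and named the resulting family \textit{list-decoding separable matrices} (LDSM).

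D'yachkov, Rykov and Rashad~\cite{drr} bounded the rate of $d$-DM from below using random columns of constant weight. For $d$-SM, D'yachkov~\cite{lectures} reported numerical and asymptotic values given by the same ensemble, but omitted the formula and the proof. The appendix of~\cite{mac} states a random coding bound for general symmetric multiple-access channels, based on a minimization over joint distributions. For $d=2$, the constant-weight calculation is carried out in~\cite{vorobyev} and gives the rate $0.3017$, while Coppersmith and Shearer~\cite{cs} have the larger bound $0.3135$ for $2$-SM.

Goshkoder, Polyanskii and Vorobyev~\cite{gpv} proved an explicit bound for all $d\ge3$. They evaluate it as $0.142$, $0.082$, $0.053$ and $0.037$ for $d=3,4,5,6$. Their proof sorts the configurations with two equal Boolean sums by four weights, counts each class, and applies Stirling's formula. Each count involves the distribution of the weight of a Boolean sum of random columns. The large-deviation exponent $A$ of this distribution is imported from~\cite{almost}, where it is found by the method of types and a constrained optimization.

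Our tools come from the entropy method. Bounding the size of a set by the entropies of the coordinates of a uniformly random member is classical; see~\cite{kss} and the survey~\cite{samotij}. Csisz\'ar~\cite{csiszar} used the same device to bound large-deviation probabilities under convex constraints without summing over types. We are not aware of an earlier derivation of the bound of~\cite{gpv} along these lines.

\subsection{Our contribution}

We keep the random matrix and the deletion step of~\cite{gpv}, and replace the probability estimate that makes up most of the proof.
\begin{itemize}
\item We prove the main theorem of~\cite{gpv} for every fixed $d\ge2$ and every relative column weight $p\in(0,1)$. The four real parameters of the theorem are read off as the means of four bits in one random row, so there is nothing to sum over. The large-deviation theorem of~\cite{almost} is not needed, and no optimization problem is solved.
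\item We deduce the two remaining theorems of~\cite{gpv}, on LDSM and on at most $d$ defectives. The estimate for disjunctive matrices that the latter requires follows from the same one-row argument.
\end{itemize}
Beyond elementary probability and calculus, we use only the three textbook facts in Section~\ref{sec:entropy}. Table~\ref{tab:comparison} compares the two proofs of the main theorem. The new one also gives a bound for each finite number of tests (Remark~\ref{rem:finite}).

\begin{table*}[t]
\centering
\caption{Origin of each ingredient of Theorem~\ref{th:sm} in the two proofs.}
\label{tab:comparison}
\begin{tabular}{|l|l|l|}
\hline
Ingredient & Proof in~\cite{gpv} & This paper\\
\hline\hline
$\alpha,\alpha_0,\alpha_1,\alpha_2$ & normalized indices of a four-fold sum & means of four bits of one row\\
\hline
$F$ & exact enumeration and Stirling's formula & the chain rule\\
\hline
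$A$ & large-deviation theorem cited from~\cite{almost} & Gibbs' inequality\\
\hline
Equation for $y$ & part of the cited theorem & one explicit distribution has total mass $1$\\
\hline
Denominator $2d-d_0-1$ & deletion of columns & deletion of columns\\
\hline
\end{tabular}
\end{table*}

\subsection{Paper organization}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:exact} states the bounds for exactly $d$ defectives, and Section~\ref{sec:atmost} those for at most $d$. Section~\ref{sec:conclusion} contains closing remarks. The complete proofs are in Appendices~\ref{app:a} and~\ref{app:b}.

\section{Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$. Logarithms are to base $2$, with $0\log0=0$ and $0^0=1$, and $h(a)=-a\log a-(1-a)\log(1-a)$. The \textit{weight} $|\bx|$ of a binary vector is its number of ones. The \textit{Boolean sum} $\vee$ is the logical OR, taken coordinatewise for vectors, and an empty Boolean sum is zero. A vector \textit{covers} another one if it is at least as large in every coordinate.

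\subsection{Combinatorial GT problem}

A scheme with $t$ tests is a binary $t\times n$ matrix $C$ whose column $\bc_i$ marks the tests containing element $i$. A defective set $D\subseteq[n]$ produces the outcome $\br(D)=\bigvee_{i\in D}\bc_i$.

\begin{definition}
The matrix $C$ is a \textit{$d$-SM} if the map $D\mapsto\br(D)$ is injective on sets of size $d$. It is a \textit{$\bar d$-SM} if this map is injective on sets of size at most $d$.
\end{definition}

\begin{definition}
The matrix $C$ is a \textit{$d$-DM} if $\br(D)$ does not cover $\bc_j$ whenever $|D|=d$ and $j\notin D$.
\end{definition}

\begin{definition}
A \textit{$(d,L)$-LDSM} is a $d$-SM in which every $\br(D)$ with $|D|=d$ covers at most $L$ columns. A \textit{$(\bar d,L)$-LDSM} is a $\bar d$-SM in which this holds for all $|D|\le d$.
\end{definition}

For a family $\mathcal F$ with parameters $\theta$, let $N_{\mathcal F}(t,\theta)$ be the largest $n$ for which the family contains a $t\times n$ matrix. The \textit{largest rate} of the family is
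\[
R_{\mathcal F}(\theta)=\limsup_{t\to\infty}\frac{\log N_{\mathcal F}(t,\theta)}{t}.
\]

\subsection{Entropy}\label{sec:entropy}

Let $H$ denote the Shannon entropy of a random variable with finitely many values. We use the following facts~\cite[Chs.~2 and~11]{ct}.
\begin{enumerate}
\item \textit{Chain rule.} We have $H(X,Y)=H(X)+H(Y\mid X)$, and dropping a condition never decreases a conditional entropy. In particular, entropy is subadditive.
\item \textit{Gibbs' inequality.} For every probability distribution $\nu$, we have $H(X)\le-\E\log\nu(X)$.
\item For integers $0<w<t$,
\begin{equation}\label{eq:binom}
\frac{2^{th(w/t)}}{t+1}\le\binom tw\le2^{th(w/t)}.
\end{equation}
\end{enumerate}
We say that a random binary vector \textit{has marginals $p$} if each of its coordinates has mean $p$. The coordinates may be dependent.

\section{Results for $d$-SM and $(d,n^{1/d})$-LDSM}\label{sec:exact}

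Maximizing the following bound over $p$ gives the main theorem of~\cite{gpv}. It is stated there for $d\ge3$; for $d=2$ see~\cite{vorobyev}.

\begin{theorem}[{\cite[Theorem~1]{gpv}}]\label{th:sm}
Let $d\ge2$ and $p\in(0,1)$. Then
\[
R_{\mathrm{SM}}(d)\ge\RS(d,p):=\min_{d_0,\alpha,\alpha_0,\alpha_1,\alpha_2}R^{(1)}.
\]
Here, with $s_0=d_0$ and $s_1=s_2=d-d_0$,
\begin{equation}\label{eq:R1}
R^{(1)}=\frac{1}{2d-d_0-1}\Bigl(\sum_{i=0}^2A(s_i,p,\alpha_i)-F\Bigr),
\end{equation}
\begin{equation}\label{eq:F}
\begin{aligned}
F={}&h(\alpha)+\alpha h\Bigl(\frac{\alpha_0}{\alpha}\Bigr)\\
&+\sum_{i=1}^2\alpha_0h\Bigl(\frac{\alpha_i+\alpha_0-\alpha}{\alpha_0}\Bigr)-\sum_{i=0}^2h(\alpha_i),
\end{aligned}
\end{equation}
\begin{equation}\label{eq:A}
\begin{aligned}
A(s,p,q)={}&sh(p)+(1-q)\log(1-q)+q\log p\\
&+(sp-q)\log(1-y)+s(q-p)\log y,
\end{aligned}
\end{equation}
and $y\in[0,1]$ solves
\begin{equation}\label{eq:y}
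q=p\sum_{j=0}^{s-1}y^j.
\end{equation}
The minimum is over $d_0\in\{0,\dots,d-1\}$ and
\begin{equation}\label{eq:constraints}
\begin{gathered}
p\le\alpha\le\min(dp,1),\\
\min(p,d_0p)\le\alpha_0\le\min(d_0p,\alpha),\\
\max(\alpha-\alpha_0,p)\le\alpha_i\le\min(s_ip,\alpha),\quad i=1,2.
\end{gathered}
\end{equation}
\end{theorem}

The function $F$ is called $F_{bin,h}$ in~\cite{gpv}. Formula~\eqref{eq:A} is their formula for $A$, with the coefficients of $\log y$ and $\log(1-y)$ collected.

\textbf{Idea of the proof.} Two $d$-sets with $d_0$ common elements involve $2d-d_0$ columns. Among all choices of these columns that have weight $pt$ and give equal outcomes, take one uniformly at random. Its rows are identically distributed, so the number of choices is at most $2^{tH(\bx)}$, where $\bx$ is one row. This row has three blocks: the common part and the two private parts. We first reveal the Boolean sums of the blocks, and the chain rule gives $F$. We then reveal the blocks, and Gibbs' inequality gives the three terms $A$. The details are in Appendix~\ref{app:a}.

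\begin{remark}\label{rem:continuity}
The boundary cases are read as follows. For $d_0=0$, the terms $\alpha_0h(\cdot)$ are zero. For $s\le1$, the constraints force $q=sp$, every $y$ solves~\eqref{eq:y}, and $A=0$. For $s\ge2$, the root $y$ is unique and continuous in $q/p\in[1,s]$. Since $q-p=O(y)$ and $sp-q=O(1-y)$, the function $A$ is continuous at $y=0$ and $y=1$ as well.

Thus, for each $d_0$, the function $R^{(1)}$ is jointly continuous in $p$ and the four parameters on the set~\eqref{eq:constraints}, and the minimum is attained. As $p'\to p$, every limit point of minimizers for $p'$ satisfies~\eqref{eq:constraints} for $p$. Hence
\begin{equation}\label{eq:lsc}
\liminf_{p'\to p}\RS(d,p')\ge\RS(d,p).
\end{equation}
We need this only to round $pt$ to an integer.
\end{remark}

One more union bound controls the list size.

\begin{theorem}[{\cite[Theorem~2]{gpv}}]\label{th:ldsm}
Let $d\ge2$ and $p\in(0,1)$, and put
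\begin{align*}
R^{(2)}(d,p)&=h(p)-dp\,h(1/d),\\
\RL(d,p)&=\min\bigl(R^{(2)}(d,p),\RS(d,p)\bigr).
\end{align*}
Then $R_{\mathrm{LDSM}}(d,n^{1/d})\ge\RL(d,p)$.
\end{theorem}

The proof in Appendix~\ref{app:a} shows that every positive rate $R<\RL(d,p)$ is achieved with a list size depending only on $d$, $p$ and $R$. For disjunctive list-decoding codes, which need not be separable, it was already known that constant lists suffice below $\max_pR^{(2)}(d,p)$~\cite{bounds}.

\section{Results for $\bar d$-SM and $(\bar d,n^{1/d})$-LDSM}\label{sec:atmost}

The passage to at most $d$ defectives rests on a known observation; see~\cite{lectures,gpv}.

\begin{proposition}\label{prop:bar}
Let $n\ge d\ge2$. A matrix with $n$ columns that is both a $d$-SM and a $(d-1)$-DM is a $\bar d$-SM.
\end{proposition}

The last theorem of~\cite{gpv} refers to the constant-weight bound of~\cite{drr} for $s$-DM without displaying it. We take its formula from~\cite[Sec.~2.2.1]{lectures}, with $Q=1-p$ in the notation used there. It reads $\RD(s,p)=\sup_{0<u<1}G_s(p,u)$, where
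\begin{align*}
G_s(p,u)={}&h(p)+p\log(1-u)+(1-p)\log u\\
&-\frac ps\log(1-u^s).
\end{align*}

\textbf{Idea of the results for $\bar d$-matrices.} Whether $d-1$ columns cover another column is also checked row by row. The one-row argument therefore bounds the number of such coverings in the same random matrix, and we delete them too. The proofs are in Appendix~\ref{app:b}.

\begin{theorem}[{\cite[Theorem~3]{gpv}}]\label{th:bar}
Let $d\ge2$ and $p\in(0,1)$. Then
\[
R_{\mathrm{SM}}(\bar d)\ge\min\bigl(\RD(d-1,p),\RS(d,p)\bigr),
\]
\[
R_{\mathrm{LDSM}}(\bar d,n^{1/d})\ge\min\bigl(\RD(d-1,p),\RL(d,p)\bigr).
\]
\end{theorem}

\section{Conclusion}\label{sec:conclusion}

For fixed $d\ge2$, the lower bound of~\cite{gpv} on the rate of $d$-SM follows from an entropy inequality for a random vector of at most $2d$ bits. That inequality needs only the chain rule and Gibbs' inequality. The reduction to one row (Lemma~\ref{lem:row}) uses no property of the Boolean sum, so it applies to any forbidden configuration of constant-weight columns that is described by a set of possible rows.

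\appendices

\section{Exactly $d$ defectives}\label{app:a}

\subsection{Proof of Theorem~\ref{th:sm}}

The first lemma reduces a probability to the entropy of one row. The next two bound this entropy, and a deletion step finishes the proof.

\begin{lemma}\label{lem:row}
Let $0<w<t$ be integers, $p=w/t$, $r\in\mathbb R$ and $\Omega\subseteq\{0,1\}^k$. Suppose that
\[
H(\bx)\le kh(p)-(k-1)r
\]
for every $\Omega$-valued random vector $\bx$ with marginals $p$. Form a $t\times k$ matrix from independent uniformly random columns of weight $w$. Then all its rows lie in $\Omega$ with probability at most $(t+1)^k2^{-(k-1)rt}$.
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the set of matrices with column weights $w$ and all rows in $\Omega$. We may assume that it is non-empty. Choose $X\in\mathcal B$ uniformly. Permuting rows preserves $\mathcal B$, so every row of $X$ has the same distribution as the first row $\bx$. Each column contains $w$ ones, so $\bx$ has marginals $p$. By subadditivity,
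\[
\log|\mathcal B|=H(X)\le tH(\bx)\le kth(p)-(k-1)rt.
\]
Divide $|\mathcal B|$ by $\binom tw^k$ and apply~\eqref{eq:binom}.
\end{proof}

\begin{lemma}\label{lem:block}
Let $\bx\in\{0,1\}^s$ have marginals $p\in(0,1)$, and let $q=\Pr(\bx\ne\boldsymbol0)$. Then $H(\bx)\le sh(p)-A(s,p,q)$.
\end{lemma}

\begin{proof}
Let $\xi=\xi(\bx)$ be the Boolean sum of the coordinates of $\bx$. From $\xi\le|\bx|\le s\xi$ we get $q\le sp\le sq$, so~\eqref{eq:y} has a root $y\in[0,1]$. On $\{0,1\}^s$ define
\[
\nu(\bx)=(1-q)^{1-\xi}\,p^{\xi}\,(1-y)^{|\bx|-\xi}\,y^{s\xi-|\bx|}.
\]
The zero vector has mass $1-q$. The vectors whose first one is in position $j+1$ have total mass $py^j$. By~\eqref{eq:y}, $\nu$ is a probability distribution.

The four exponents in $\nu(\bx)$ are non-negative, with means $1-q$, $q$, $sp-q$ and $s(q-p)$. (If a base is zero, its exponent has mean zero and so vanishes almost surely.) Comparing with~\eqref{eq:A}, we see that $-\E\log\nu(\bx)=sh(p)-A(s,p,q)$. Now apply Gibbs' inequality.
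\end{proof}

The distribution $\nu$ is the optimizer behind the formula for $A$ in~\cite{almost}. We have used only that its total mass is one.

\begin{lemma}\label{lem:chain}
Let $0\le d_0<d$ and $k=2d-d_0$. Let $\bx=(\bx_0,\bx_1,\bx_2)$ have marginals $p\in(0,1)$ and blocks of lengths $d_0$, $d-d_0$, $d-d_0$. Denote by $\xi_i$ the Boolean sum of the coordinates of $\bx_i$. If $\xi_0\vee\xi_1=\xi_0\vee\xi_2$ always holds, then
\[
H(\bx)\le kh(p)-(k-1)\RS(d,p).
\]
\end{lemma}

\begin{proof}
Put $\xi=\xi_0\vee\xi_1=\xi_0\vee\xi_2$, and let $\alpha=\E\xi$ and $\alpha_i=\E\xi_i$. A Boolean sum of $s\ge1$ coordinates has mean between $p$ and $sp$, and an empty one has mean zero. Also $\xi_0\le\xi$, and $\xi-\xi_0\le\xi_i\le\xi$ for $i=1,2$. Hence the four means satisfy~\eqref{eq:constraints}.

Reveal $\xi,\xi_0,\xi_1,\xi_2$ and then the three blocks. The chain rule gives
\begin{equation}\label{eq:chain}
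\begin{aligned}
H(\bx)\le{}&H(\xi)+H(\xi_0\mid\xi)\\
&+\sum_{i=1}^2H(\xi_i\mid\xi,\xi_0)+\sum_{i=0}^2H(\bx_i\mid\xi_i).
\end{aligned}
\end{equation}
The first two terms equal $h(\alpha)$ and $\alpha h(\alpha_0/\alpha)$. Next, let $i\in\{1,2\}$. If $\xi_0=0$ then $\xi_i=\xi$, and if $\xi_0=1$ then $\xi=1$. Therefore $\Pr(\xi_i=\xi_0=1)=\alpha_i-(\alpha-\alpha_0)$ and
\[
H(\xi_i\mid\xi,\xi_0)=\alpha_0h\Bigl(\frac{\alpha_i+\alpha_0-\alpha}{\alpha_0}\Bigr).
\]
Finally, $H(\bx_i\mid\xi_i)=H(\bx_i)-h(\alpha_i)$ for $i=0,1,2$, because $\xi_i$ is a function of $\bx_i$. So the right side of~\eqref{eq:chain} is exactly $F+\sum_iH(\bx_i)$. By Lemma~\ref{lem:block} and~\eqref{eq:R1},
\begin{align*}
H(\bx)&\le F+kh(p)-\sum_{i=0}^2A(s_i,p,\alpha_i)\\
&=kh(p)-(k-1)R^{(1)}.
\end{align*}
Since~\eqref{eq:constraints} holds, $R^{(1)}\ge\RS(d,p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sm}]
Fix $R$ with $0<R<\RS(d,p)$. If there is no such $R$, there is nothing to prove. Put $w=\lfloor pt\rfloor$ and $n=\lfloor2^{Rt}\rfloor$, and let $C$ be a $t\times n$ matrix with independent uniformly random columns of weight $w$. By~\eqref{eq:lsc}, there is $\varepsilon>0$ such that $\RS(d,w/t)\ge R+\varepsilon$ for all large $t$.

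As in~\cite{gpv}, two distinct $d$-sets $D_1,D_2$ form a \textit{bad pair} if $\br(D_1)=\br(D_2)$. There are at most $n^k$ pairs of $d$-sets with $|D_1\cup D_2|=k$. Split the $k$ columns of such a pair into the blocks $D_1\cap D_2$, $D_1\setminus D_2$ and $D_2\setminus D_1$. The pair is bad exactly when every row satisfies $\xi_0\vee\xi_1=\xi_0\vee\xi_2$. By Lemmas~\ref{lem:row} and~\ref{lem:chain}, the expected number of bad pairs is at most
\begin{equation}\label{eq:expect}
\sum_{k=d+1}^{2d}n^k(t+1)^k\,2^{-(k-1)t\RS(d,w/t)}.
\end{equation}
For large $t$ this is at most $nd(t+1)^{2d}2^{-\varepsilon t}=o(n)$. By Markov's inequality, with probability $1-o(1)$ there are at most $n/4$ bad pairs. Deleting one column from each leaves a $d$-SM with at least $3n/4$ columns. Thus $R_{\mathrm{SM}}(d)\ge R$, and we let $R$ tend to $\RS(d,p)$.
\end{proof}

\begin{remark}\label{rem:finite}
Estimate~\eqref{eq:expect} holds for all $n$ and all $0<w<t$. Take $r=\RS(d,w/t)$ and $n=\lfloor2^{rt-1}/(t+1)^2\rfloor$. The term with index $k\ge3$ is then at most $n2^{-(k-1)}$, so the sum is at most $n/2$. Hence, for $d\ge2$,
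\[
N_{\mathrm{SM}}(t,d)\ge\frac12\left\lfloor\frac{2^{rt-1}}{(t+1)^2}\right\rfloor.
\]
\end{remark}

\subsection{Proof of Theorem~\ref{th:ldsm}}

\begin{proof}
We may assume $\RL(d,p)>0$. Fix $0<R<\RL(d,p)$ and take $w$, $n$, $C$ as in the proof of Theorem~\ref{th:sm}. Since $h(a)/a$ is decreasing, $R^{(2)}(d,p)>0$ implies $p<1/d$. So $dw\le t$, and every Boolean sum of at most $d$ columns is covered by some vector of weight exactly $dw$.

By~\eqref{eq:binom}, a fixed vector of this weight covers a random column with probability
\[
\pi=\binom{dw}{w}\Big/\binom tw\le(t+1)2^{-tR^{(2)}(d,w/t)}.
\]
Put $\delta=(R^{(2)}(d,p)-R)/2$ and $L=\lceil2/\delta\rceil$. For large $t$ we have $n\pi\le2^{-\delta t}$. The probability that some vector of weight $dw$ covers $L$ or more columns is then at most $2^t(n\pi)^L\le2^{-t}$.

Thus, with probability $1-o(1)$, every $\br(D)$ with $|D|\le d$ covers fewer than $L$ columns. Deleting columns preserves this property, so the deletion in the proof of Theorem~\ref{th:sm} leaves a $(d,L)$-LDSM with at least $3n/4$ columns. Finally, $L$ is a constant, so $L\le(n/2)^{1/d}$ for large $t$.
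\end{proof}

\section{At most $d$ defectives}\label{app:b}

\subsection{Proof of Proposition~\ref{prop:bar}}

\begin{proof}
Suppose that $\br(D_1)=\br(D_2)$ for distinct sets with $|D_2|\le|D_1|\le d$. Since the matrix is a $d$-SM, we have $|D_2|\le d-1$. Choose $j\in D_1\setminus D_2$ and extend $D_2$ to a $(d-1)$-set $D$ that avoids $j$. Then $\br(D)$ covers $\bc_j$, which is impossible in a $(d-1)$-DM.
\end{proof}

\subsection{Proof of Theorem~\ref{th:bar}}

\begin{proof}
Put $s=d-1$. Let $\Omega$ consist of the pairs $(z,\bx)\in\{0,1\}\times\{0,1\}^s$ with $z=0$ or $\bx\ne\boldsymbol0$. A column is covered by the Boolean sum of $s$ others exactly when all rows of these $d$ columns lie in $\Omega$. For $a,u\in(0,1)$,
\[
\nu(z,\bx)=(1-a)^{1-z}\Bigl(\frac{a}{1-u^s}\Bigr)^{z}(1-u)^{|\bx|}u^{s-|\bx|}
\]
is a probability distribution on $\Omega$. By Gibbs' inequality, every $\Omega$-valued random vector with marginals $a$ satisfies
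\[
H(z,\bx)\le-\E\log\nu(z,\bx)=dh(a)-(d-1)G_s(a,u).
\]

Fix $R>0$ below the minimum in the first claim (if that minimum is not positive, the claim is trivial). Take $w$, $n$, $C$ as in the proof of Theorem~\ref{th:sm}, and choose $u$ with $G_s(p,u)>R$. By continuity, $G_s(w/t,u)\ge R+\varepsilon$ for some $\varepsilon>0$ and all large $t$. Consider the pairs $(j,D)$ with $|D|=s$ and $j\notin D$ for which $\br(D)$ covers $\bc_j$. By Lemma~\ref{lem:row} and the last inequality with $a=w/t$, their expected number is at most
\[
n^d(t+1)^d\,2^{-(d-1)(R+\varepsilon)t}=o(n).
\]

So, with probability $1-o(1)$, there are at most $n/4$ such pairs and at most $n/4$ bad pairs. Delete one column from each. At least $n/2$ columns remain, and they form a $\bar d$-SM by Proposition~\ref{prop:bar}. This proves the first claim.

If also $R<R^{(2)}(d,p)$, then the list bound from the proof of Theorem~\ref{th:ldsm} holds for the same matrix with probability $1-o(1)$. The remaining columns then form a $(\bar d,L)$-LDSM with $L\le(n/2)^{1/d}$, which proves the second claim.
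\end{proof}

\end{document}
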